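# Sharp Convergence Rates for Radau hp Collocation with Free Mesh Points in Constrained Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radau $hp$-collocation for a control constrained problem can converge exponentially fast when mesh points lie at the contact points, where a constraint becomes active or inactive. Since these points are unknown, it is natural to make the nearby mesh points variables of the discrete problem. We determine the accuracy of this strategy for large polynomial degree $N$, assuming analytic data, a convexity condition on the Hamiltonian, and finitely many transversal contact points. The outcome depends on the orientation of the Radau points. With the flipped points, the discrete cost attracts a mesh point to an entry point and repels it from an exit point. The standard points do the reverse. If some contact point repels, then every mesh that is optimal within a certain exponentially small distance has sup-norm error at least $ch^2N^{-4}$, where $h$ is the mesh spacing, and this order is attained. If the orientations are chosen so that every contact point attracts, then there is a local minimizer with exponentially small error. For every admissible choice of orientations, a globally optimal mesh has error of exact order $h^2N^{-2}$.

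## 1. Introduction

Sharp lower bounds are obtained for the error of a Radau collocation method whose mesh points are optimized along with the state and control. The control problem is

$$
\begin{array}{ll}
\text{minimize} & C(x(1))+\displaystyle\int_0^1L(x(t),u(t))\,dt\\[2mm]
\text{subject to} & \dot x(t)=f(x(t),u(t)),\quad u(t)\in\mathcal U,\quad x(0)=a,
\end{array}\tag{1.1}
$$

where $x(t)\in\mathbb R^n$, and $\mathcal U\subset\mathbb R^m$ is defined by finitely many inequalities $g_l(u)\le0$ with $g_l$ convex.

Let $0=s_0<\dots<s_K=1$ be a mesh with half-widths $h_k=(s_k-s_{k-1})/2$. Each mesh interval carries an $N$-point Radau rule in one of two orientations. The *flipped* rule includes the right endpoint, and the *standard* rule includes the left endpoint. Both have positive weights and are exact on $\mathcal P_{2N-2}$, the polynomials of degree at most $2N-2$. Number all the quadrature points $t_i$ from left to right, and let $w_i$ be their weights, so that $\sum_i w_i=1$. The discrete problem is

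$$
\begin{array}{ll}
\text{minimize} & C(x^N(1))+\sum_iw_iL(X_i,U_i)\\[1mm]
\text{subject to} & \dot x^N(t_i)=f(X_i,U_i),\quad U_i\in\mathcal U,\quad x^N(0)=a .
\end{array}\tag{1.2}
$$

Here $x^N$ is a continuous piecewise polynomial of degree $N$, and $X_i=x^N(t_i)$. The multipliers of (1.2) define a discrete costate $\lambda^N$ of piecewise degree $N-1$.

Hager, Hou, Mohapatra, Rao, and Wang [7] bound the error of this scheme on a fixed mesh in terms of the Sobolev regularity of the solution inside the mesh intervals. The integration matrix bounds used in their theory are established in [3]. At a transversal contact point the optimal control has a corner, so the theory gives fast convergence only if the contact points are mesh points. The second example of [7] shows how much accuracy such a mesh gains. The orientation of the Radau points plays no role in that analysis.

One would like to obtain the same accuracy without knowing the contact points, by letting the optimizer move the mesh. Variable mesh points go back at least to Cuthrell and Biegler [4]. Byczkowski and Rao [2] use them for state constraints, with the active set prescribed on each subdomain. For bang-bang controls, Eide, Hager, and Rao [6] found that a free mesh point can push the discrete cost below the true minimum, and they added endpoint constraints to prevent this. See [1] for the Gauss points and [9] for a related warning about free meshes. Trélat and Mortari [12] obtain geometric convergence with unknown junction times from trial functions that satisfy a state constraint identically. They also show by example that the true junction times need not be locally optimal once this feasibility is relaxed. We know of no convergence rate or lower bound for (1.2) with free mesh points in the regular setting of [7]. This paper supplies both.

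Let $H(x,u,\lambda)=L(x,u)+\lambda^{\sf T}f(x,u)$. The following hypotheses are in force throughout.

**Smoothness.** Problem (1.1) has a local minimizer $(x^*,u^*)\in\mathcal C^1\times\mathcal C^0$, with cost $V^*$ and costate $\lambda^*$. The functions $f$, $L$, $C$, and $g_l$ are real analytic near the corresponding values.

- **(A1)** We have $\nabla^2C(x^*(1))\succeq0$, and for some $\alpha>0$, $\nabla^2_{(x,u)}H(x^*(t),u^*(t),\lambda^*(t))\succeq\operatorname{diag}(0,\alpha I)$ on $[0,1]$.
- **(A2)** At each $t$ the active constraints have independent gradients, so their multipliers $\mu_l(t)\ge0$ are unique. Put $\mu_l(t)=0$ for an inactive constraint. The functions $\mu_l+g_l(u^*)$ vanish only at finitely many *contact points*, all in $(0,1)$. At each contact point exactly one of them vanishes, and it changes sign with nonzero one-sided derivatives.

Assumption (A1) is implied by the convexity assumption of [7]. A contact point is an *entry point* if the constraint becomes active there, and an *exit point* otherwise.

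**The free mesh.** Fix $\beta\in(0,1]$. Let $s^*$ be a reference mesh that contains the contact points, has largest half-width $h$, and has all half-widths at least $\beta h$. Write the contact points as $\theta_k=s_k^*$, $k\in\mathcal K$. The admissible meshes form the set

$$
\mathcal S=\{s:\ |s_k-\theta_k|\le\beta h/2\ \text{ for }k\in\mathcal K,\quad s_k=s_k^*\ \text{ for }k\notin\mathcal K\}.
$$

Orientations may vary between intervals, but the two intervals that meet at a free point must have the same one. We call a contact point *matched* if it is an entry point with flipped rules or an exit point with standard rules. Otherwise it is *mismatched*.

For large $N$ and each $s\in\mathcal S$, problem (1.2) has exactly one stationary point near $(x^*,u^*,\lambda^*)$, and it is a strict local minimizer (Proposition 4.3). Let $V(s)$ be its cost. Let $\mathcal E(s)$ be its error, measured as in [7]: the largest error in $U_i$, and in $x^N$ and $\lambda^N$ at the collocation points and the endpoints of the mesh intervals. Near the continuous solution, freeing the mesh points in (1.2) amounts to minimizing $V$ over $\mathcal S$. We say that $s$ is a *local minimizer of radius $\varepsilon$* if $V(s)\le V(s')$ for all $s'\in\mathcal S$ with $\|s'-s\|_\infty\le\varepsilon$.

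**Theorem 1.1.** *Assume Smoothness, (A1), and (A2), with at least one contact point. There are positive constants $c_1,c_2,\gamma,N_0$, depending only on the problem, its solution, and $\beta$, such that the following hold for $N\ge N_0$ and $\varepsilon=(1+\gamma/h)^{-N/3}$.*

*(a) If some contact point is mismatched, then every local minimizer of $V$ of radius $\varepsilon$ satisfies*

$$
\mathcal E(s)\ge c_1h^2N^{-4}, \tag{1.3}
$$

*and one of them satisfies $\mathcal E(s)\le c_2h^2N^{-4}$. If $x^*$ and $\lambda^*$ are piecewise polynomials, then (1.3) holds for every local minimizer, whatever its radius.*

*(b) If every contact point is matched, then $V$ has a local minimizer of radius $\varepsilon$ with $\|s-s^*\|_\infty\le\varepsilon$ and $\mathcal E(s)\le\varepsilon$.*

*(c) In either case, every global minimizer of $V$ over $\mathcal S$ satisfies*

$$
c_1h^2N^{-2}\le\mathcal E(s)\le c_2h^2N^{-2},\qquad c_1h^3N^{-3}\le V^*-V(s)\le c_2h^3N^{-3}.
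$$

Thus the flipped scheme of [7], with free mesh points, meets the barrier (1.3) whenever there is an exit point. The standard scheme meets it whenever there is an entry point. Both meet it when a constrained arc lies in the interior of $[0,1]$. By (b), the barrier can be removed without adding constraints or collocation points: keep a fixed mesh point between consecutive contact points, and use flipped rules at entries and standard rules at exits. By (c), this gain is available only locally.

Besides exactness, the proof uses three properties of the Radau rule on $[-1,1]$. Write its points, together with the noncollocated endpoint, as $\tau_j=\cos\vartheta_j$, where $0=\vartheta_0<\dots<\vartheta_N=\pi$. Let $\omega_j$ be the weight of a collocation point $\tau_j$.

- **(P1)** $N\vartheta_j=j\pi+O(1)$, $\ \vartheta_{j+1}-\vartheta_j\ge c/N$, and $\omega_j\le c(N^{-1}\sin\vartheta_j+N^{-2})$.
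- **(P2)** The collocated endpoint has weight $2/N^2$. For large $N$, its distance to the nearest interior point is at least $7/N^2$. For the other endpoint this distance is at least $2/N^2$.
- **(P3)** If $L_j\in\mathcal P_{N-1}$ is the Lagrange basis for the collocation points, then $|\int_{-1}^\zeta L_j|\le3\omega_j$ for all $\zeta\in[-1,1]$.

The first two are classical facts about Radau weights and Jacobi zeros; see [10, §6.3, Thms. 8.1.2 and 8.9.1] and [7, §1]. The two distances in (P2), multiplied by $N^2$, tend to $j_{1,1}^2/2\approx7.34$ and $j_{0,1}^2/2\approx2.89$, where $j_{p,1}$ is the first positive zero of the Bessel function $J_p$. Property (P3) is proved in the Appendix.

Section 2 writes the optimality conditions as a discrete Hamiltonian system. Sections 3 and 4 construct its solution and bound the error from above, and Section 5 bounds the error from below. Section 6 identifies the leading term of $V-V^*$ as a quadrature error. Section 7 computes the gradient of $V$ near $s^*$ and proves the theorem. Section 8 gives two examples.

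**Notation.** The letter $c$ denotes positive constants that may change between occurrences. These constants, and those implicit in $O(\cdot)$ and $\asymp$, are independent of $N$, $h$, and the mesh. We always take $N$ sufficiently large, and $o(\cdot)$ refers to $N\to\infty$, uniformly in the mesh. We write $y_\pm=\max(\pm y,0)$.

The indices of the points in the $k$-th interval form the set $I_k$. A piecewise function is evaluated at $t_i$, $i\in I_k$, using its $k$-th piece. We set

$$
\langle F,G\rangle=\sum_iw_iF_i^{\sf T}G_i,\qquad
\mathcal Q[g]=\sum_iw_ig(t_i)-\int_0^1g,\qquad
\|g\|_1=\sum_iw_i|g(t_i)|+\int_0^1|g|,
$$

and use $\mathcal Q$ and $\|\cdot\|_1$ in the same way on $[-1,1]$.

For $k\in\mathcal K$, let $\sigma_k=1$ if the rules next to $s_k$ are flipped, and $\sigma_k=-1$ if they are standard. Exactly one collocation point lies at $s_k$, and its weight is denoted $W_k$. Finally,

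$$
\delta_k=\sigma_k(s_k-\theta_k),\qquad\Delta=\max_{k\in\mathcal K}|\delta_k|,\qquad\nu=h/N^2,\qquad\ell=\sqrt{\nu(\nu+\Delta)} .
$$

On $\mathcal S$ we have $\beta h/2\le h_k\le3h/2$, $\ \beta\nu\le W_k\le3\nu$, and $\nu\le\ell\le2h/N$.

## 2. Abstract setting

Write $z=(x,\lambda)$ and $z^*=(x^*,\lambda^*)$, and define $J(x,\lambda)=(\lambda,-x)$, so that $J^{\sf T}=J^{-1}=-J$. For $z$ near $z^*(t)$, let $\hat u(z)$ minimize $H(x,\cdot,\lambda)$ over the part of $\mathcal U$ near $u^*(t)$, and let $\mathcal H(z)$ be the minimum. These functions are defined locally along the curve $z^*$.

By (A1), $\hat u$ is single-valued and Lipschitz continuous. Hence $\nabla\mathcal H=(\nabla_xH,f)|_{u=\hat u}$ is Lipschitz continuous. The optimality conditions give $\dot z^*=J\nabla\mathcal H(z^*)$, so $\mathcal H(z^*(t))$ equals a constant $H^*$.

**Lemma 2.1.** *If $t$ is not a contact point, then $\mathcal H$ is analytic near $z^*(t)$, with $\nabla^2_{xx}\mathcal H\succeq0$ and $\nabla^2_{\lambda\lambda}\mathcal H\preceq0$ at $z^*(t)$. If $\theta$ is a contact point, then near $z^*(\theta)$ there are analytic functions $\mathcal H^\pm$ and $\psi$, and a constant $\kappa$, such that*

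$$
\mathcal H=\mathcal H^-+\frac\kappa2\psi_+^2=\mathcal H^+-\frac\kappa2\psi_-^2,\qquad\psi(z^*(t))=t-\theta+O((t-\theta)^2). \tag{2.1}
$$

*The constant $\kappa$ is positive at an entry point and negative at an exit point.*

*Proof.* Constraints with positive multipliers remain active under small changes of $z$. Away from the contact points, analyticity therefore follows from the implicit function theorem. The second derivative of $\mathcal H$ in a direction $(\xi,\rho)$ is the minimum, over $v$ tangent to the active constraints, of the second derivative of $H+\sum_l\mu_lg_l$ in the direction $(\xi,v,\rho)$. For $\rho=0$ this is nonnegative by (A1). For $\xi=0$ it is nonpositive, as the choice $v=0$ shows.

Suppose constraint $l$ changes status at $\theta$. Let $\phi(z,y)$ be the local minimum of $H$ when $g_l(u)=y$ and the other active constraints hold as equalities. Then $\phi$ is analytic, with $\phi_y=-\mu_l(\theta)=0$ and $\phi_{yy}>0$ at $(z^*(\theta),0)$. Hence

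$$
\phi(z,y)=\phi(z,y_0(z))+A(z,y)(y-y_0(z))^2,
$$

where $y_0$ and $A>0$ are analytic. Minimizing over $y\le0$ gives

$$
\mathcal H(z)=\phi(z,y_0(z))+A(z,0)\,y_0(z)_+^2 .
$$

On the inactive side of $\theta$ we have $y_0(z^*(t))=g_l(u^*(t))$. By (A2), the derivative of $y_0(z^*(t))$ at $\theta$ is thus positive at an entry and negative at an exit. Taking for $\psi$ the appropriate constant multiple of $A(z,0)^{1/2}y_0(z)$ yields (2.1). ∎

Let $\kappa_k$ be the constant associated with $\theta_k$. Then *$\theta_k$ is matched if and only if $\sigma_k\kappa_k>0$.*

Each arc of $z^*$ between contact points solves an analytic differential equation, so it extends analytically past its endpoints. By (2.1), $\ddot z^*$ jumps at $\theta_k$ by $2b_k$, where $b_k=\frac12\kappa_kJ\nabla\psi(z^*(\theta_k))$. Since $\nabla\psi^{\sf T}J\nabla\mathcal H=1$ at $z^*(\theta_k)$,

$$
\nabla\mathcal H(z^*(\theta_k))^{\sf T}b_k=-\kappa_k/2\ne0. \tag{2.2}
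$$

We now turn to the discrete problem. Given values $F_i$ at the collocation points, let $(SF)_i$ be the integral over $[0,t_i]$ of their piecewise interpolant of degree $N-1$. Let $S^\dagger$ be the adjoint of $S$ relative to $\langle\cdot,\cdot\rangle$, so $S^\dagger_{ij}=w_jS_{ji}/w_i$. By (P3),

$$
|S_{ij}|\le3w_j,\qquad|S^\dagger_{ij}|\le3w_j. \tag{2.3}
$$

If $p$ is a piecewise polynomial of degree at most $N-2$, then

$$
(Sp)_i=\int_0^{t_i}p,\qquad(S^\dagger p)_i=\int_{t_i}^1p. \tag{2.4}
$$

The second identity follows by integrating by parts in $\langle SF,p\rangle$, since the quadrature is exact for both integrands.

The dynamics in (1.2) read $X=a+SF$ with $F_i=f(X_i,U_i)$, and $x^N(1)=a+\sum_iw_iF_i$. Attach the multiplier $w_iG_i$ to the $i$-th equation. Near the continuous solution, the first-order conditions become $U_i=\hat u(Z_i)$, where $Z_i=(X_i,\Lambda_i)$ and

$$
X=a+SF,\qquad\Lambda=\nabla C\Big(a+\sum_iw_iF_i\Big)+S^\dagger G,\qquad(G_i,F_i)=\nabla\mathcal H(Z_i). \tag{2.5}
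$$

We substitute the last relation in the first two and write the result as $\mathcal T(Z)=0$, with $\mathcal T$ the left side minus the right side.

The discrete costate $\lambda^N$ is the piecewise interpolant of $\Lambda$. We set $\dot Z_i=J\nabla\mathcal H(Z_i)$, and we define mesh values $\hat Z_k=(\hat X_k,\hat\Lambda_k)$ by

$$
\hat X_k=a+\sum_{i\le kN}w_iF_i,\qquad\hat\Lambda_k=\nabla C(\hat X_K)+\sum_{i>kN}w_iG_i. \tag{2.6}
$$

The next lemma restates the costate equations of [7] in a form that covers both orientations.

**Lemma 2.2.** *If $\mathcal T(Z)=0$, then for every $v\in\mathcal P_{N-1}^{2n}$,*

$$
\sum_{i\in I_k}w_i\big[v(t_i)^{\sf T}\dot Z_i+\dot v(t_i)^{\sf T}Z_i\big]=v(s_k)^{\sf T}\hat Z_k-v(s_{k-1})^{\sf T}\hat Z_{k-1}. \tag{2.7}
$$

*Moreover, $(\dot x^N,\dot\lambda^N)(t_i)=\dot Z_i$ at the interior collocation points, and $(x^N,\lambda^N)$ equals the mesh value at the noncollocated endpoint of each interval.*

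*Proof.* For the state components, (2.7) is the exactness of the quadrature for $(v^{\sf T}x^N)'$, and the other claims are immediate. For the costate, take $v\in\mathcal P_N^n$. Form the inner product of the second equation of (2.5) with the vector equal to $\dot v(t_i)$ on $I_k$ and zero elsewhere. This gives

$$
\sum_{i\in I_k}w_i\dot v(t_i)^{\sf T}\Lambda_i=[v(s_k)-v(s_{k-1})]^{\sf T}\hat\Lambda_k+\sum_{i\in I_k}w_i[v(t_i)-v(s_{k-1})]^{\sf T}G_i ,
$$

which is the costate part of (2.7). The left side also equals $[v^{\sf T}\lambda^N]_{s_{k-1}}^{s_k}-\sum_{I_k}w_iv(t_i)^{\sf T}\dot\lambda^N(t_i)$. The remaining claims follow because the values of $v$ at the $N$ collocation points and the noncollocated endpoint are arbitrary. ∎

## 3. Approximation near a contact point

For $\zeta=\cos\varphi\in[-1,1]$, let $d=d(\zeta)=N^{-1}\sin\varphi+N^{-2}$. This is the order of the spacing of the Radau points near $\zeta$. If $\tau=\cos\vartheta$ and $v=N|\vartheta-\varphi|$, with $\vartheta,\varphi\in[0,\pi]$, then

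$$
c\,d\min(v,v^2)\le|\tau-\zeta|\le d\,(v+v^2). \tag{3.1}
$$

The upper bound is Taylor's formula. The lower bound follows from the product formula for $\cos\vartheta-\cos\varphi$ and the inequality $\sin\frac{\vartheta+\varphi}2\ge\max\big(\frac12\sin\varphi,\ \sin\frac{|\vartheta-\varphi|}2\big)$.

Let $\mathbf 1_\zeta$ be the indicator function of $[\zeta,\infty)$. The following construction with Jackson kernels is standard in pointwise approximation theory [5].

**Lemma 3.1.** *There is a polynomial $R$ of degree at most $N/2$, with $R(-1)=0$ and $R(1)=1$, such that the functions $e_r=|\tau-\zeta|^r\big(|R-\mathbf 1_\zeta|+d|R'|\big)$ satisfy*

$$
\|e_r\|_\infty\le cd^r,\qquad\|e_r\|_1\le cd^{r+1},\qquad r=0,1,2,3 .
$$

*In particular, $|\mathcal Q[(\tau-\zeta)_+^r]|\le cd^{r+1}$ for $r=1,2,3$.*

*Proof.* Let $M=\lfloor N/15\rfloor$, and define a polynomial $P$ by

$$
P(\cos\vartheta)=D(\vartheta-\varphi)+D(\vartheta+\varphi),\qquad D(\vartheta)=\Big(\frac{\sin(M\vartheta/2)}{M\sin(\vartheta/2)}\Big)^{14}.
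$$

Put $\rho=(1+|\tau-\zeta|/d)^{-1}$. By (3.1), $0\le P\le c(1+v)^{-14}\le c\rho^7$. Also $P\ge c$ where $v\le1$, so $\int_{-1}^1P\ge cd$. Hence $R(\tau)=\int_{-1}^\tau P\big/\int_{-1}^1P$ satisfies $|R-\mathbf 1_\zeta|+d|R'|\le c\rho^6$, and therefore $e_r\le cd^r\rho^3$.

The integral of $\rho^3$ is at most $d$. With $v_j=N|\vartheta_j-\varphi|$, (P1) and (3.1) give $\omega_j\le cd(1+v_j)$ and $\rho(\tau_j)\le c/(1+v_j)$. Thus

$$
\sum_j\omega_j\rho(\tau_j)^3\le cd\sum_j(1+v_j)^{-2}\le cd .
$$

The last assertion holds since $\mathcal Q[(\tau-\zeta)^rR]=0$. ∎

Let $\theta_k$ lie in the $j$-th mesh interval, with local coordinate $\zeta_k\in[-1,1]$. Then $1-|\zeta_k|=|\delta_k|/h_j$, so

$$
h_jd(\zeta_k)\asymp\sqrt{\nu(\nu+|\delta_k|)}\le\ell. \tag{3.2}
$$

Let $R_k$ be the polynomial of Lemma 3.1 transplanted to this interval, and extended by $0$ to the left and by $1$ to the right.

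**Lemma 3.2.** *There is a continuous piecewise polynomial $\bar z=(\bar x,\bar\lambda)$ of degree at most $N-1$, with $\bar z(0)=z^*(0)$, such that*

$$
\bar z-z^*=\sum_{k\in\mathcal K}(R_k-\mathbf 1_{\theta_k})q_k+O(\ell^4), \tag{3.3}
$$

*where the $q_k=b_k(t-\theta_k)^2+O(|t-\theta_k|^3)$ are fixed polynomials. Moreover,*

$$
\|\bar z-z^*\|_\infty+\|\dot{\bar z}-\dot z^*\|_1\le c\ell^2. \tag{3.4}
$$

*Proof.* Let $q_k$ be the Taylor polynomial of degree 9 of the difference between the two arcs that meet at $\theta_k$. Then $z_0=z^*-\sum_k\mathbf 1_{\theta_k}q_k$ is of class $\mathcal C^9$. By Jackson's theorem, $\dot z_0$ is within $c(h/N)^8\le c\ell^4$ of a piecewise polynomial $p$ of degree $N-2$. Set

$$
\bar z(t)=z^*(0)+\int_0^tp+\sum_kR_k(t)q_k(t).
$$

Then (3.3) holds, and so does its differentiated form. Lemma 3.1 and (3.2) give (3.4). ∎

## 4. Invertibility and the discrete solution

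**Lemma 4.1.** *Let $A$ be block diagonal with blocks $|A_i|\le\bar A$. For $N$ large, depending on $\bar A$, the operators $I-SA$ and $I-S^\dagger A^{\sf T}$ have inverses whose sup-norms are bounded in terms of $\bar A$ alone.*

*Proof.* Write $S=S'+S''$, where $S'$ is the strictly lower triangular part. By (2.3) and the discrete Gronwall inequality, $\|(I-S'A)^{-1}\|_\infty\le e^{3\bar A}$. For the first operator it remains to show that $\|S''\|_\infty\to0$.

A row of $S''$ involves only one mesh interval. Let $\zeta$ be the local coordinate of its collocation point, and put $g=1-\mathbf 1_\zeta$ and $p=1-R$. If $\Pi$ is the $L^2$ projection onto $\mathcal P_{N-1}$, exactness of the quadrature gives

$$
\int_{-1}^\zeta L_j=\int_{-1}^1(\Pi g)L_j=\omega_j(\Pi g)(\tau_j). \tag{4.1}
$$

Since $\Pi g=\Pi(g-p)+p$, and $g(\tau_j)=0$ for $\tau_j\ge\zeta$, Lemma 3.1 yields

$$
\sum_{\tau_j\ge\zeta}\omega_j|\Pi g(\tau_j)|\le\sqrt2\,\|g-p\|_{L^2}+\|g-p\|_1\le cN^{-1/2}.
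$$

This proves the claim for $I-SA$.

By (2.3), the $(i,j)$ block of $Y=(I-SA)^{-1}S$ is bounded by $cw_j$. The same is then true of its adjoint $Y^\dagger$. Finally, $(I-S^\dagger A^{\sf T})^{-1}=I+Y^\dagger A^{\sf T}$. ∎

Let $Z_i^*=z^*(t_i)$, and let $\mathcal L$ be the linearization of $\mathcal T$ at $Z^*$. If $t_i$ is a contact point, we use either one-sided Hessian of $\mathcal H$.

**Lemma 4.2.** *The operator $\mathcal L$ is invertible, and $\|\mathcal L^{-1}\|_\infty\le c$.*

*Proof.* The equation $\mathcal LZ=(p,q)$ has the form

$$
X=SF+p,\qquad\Lambda=T\xi+S^\dagger G+q,
$$

where $F=AX-B\Lambda$, $\ G=QX+A^{\sf T}\Lambda$, and $\xi=\sum_iw_iF_i$. All blocks of the coefficient matrices are bounded. By Lemma 2.1 and (A1), $B$, $Q$, and $T$ are positive semidefinite. The identity $\langle G,SF\rangle=\langle S^\dagger G,F\rangle$ gives

$$
\langle QX,X\rangle+\langle B\Lambda,\Lambda\rangle+\xi^{\sf T}T\xi=\langle G,p\rangle-\langle F,q\rangle\le c\|Z\|_\infty\|\mathcal LZ\|_\infty .
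$$

By (2.3), the sup-norms of $SB\Lambda$, $S^\dagger QX$, and $T\xi$ are therefore at most $c(\|Z\|_\infty\|\mathcal LZ\|_\infty)^{1/2}$. Lemma 4.1 now gives

$$
\|Z\|_\infty\le c\|\mathcal LZ\|_\infty+c(\|Z\|_\infty\|\mathcal LZ\|_\infty)^{1/2},
$$

and the result follows. ∎

As in [7], a contraction argument passes from the linearized system to the nonlinear one. Let $\chi_k$ be the continuous piecewise linear function equal to 1 at $s_k$ and 0 at the other mesh points.

**Proposition 4.3.** *There is an $r>0$ such that for $N$ large and each $s\in\mathcal S$, $\mathcal T$ has exactly one zero $Z$ in the ball $\mathcal B=\{Z':\|Z'-Z^*\|_\infty\le r\}$. It satisfies*

$$
\|Z'-Z\|_\infty\le c\|\mathcal T(Z')\|_\infty\quad(Z'\in\mathcal B),\qquad\mathcal E(s)\le c\ell^2, \tag{4.2}
$$

*and it gives a strict local minimizer of (1.2). It gives a local minimizer of (1.2) with $s\in\mathcal S$ free if and only if $s$ is a local minimizer of $V$. The function $V$ is continuously differentiable, with*

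$$
\frac{\partial V}{\partial s_k}=\sum_iw_i\dot\chi_k(t_i)\mathcal H(Z_i). \tag{4.3}
$$

*Proof.* If $t_i$ is farther than $cr$ from the contact points, then by (2.1), $\mathcal H$ is analytic within distance $r$ of $Z_i^*$, and its Hessian varies there by $O(r)$. By (P1) and (3.1), each weight is at most a constant times the length of an adjacent gap between the points. So the remaining $t_i$ have total weight $O(r+N^{-1})$. At these points we use only the Lipschitz continuity of $\nabla\mathcal H$.

By (2.3), (2.4), and (3.4), $\|\mathcal T(Z^*)\|_\infty\le c\ell^2$. In the same way, the argument of $\nabla C$ in (2.5) is $x^*(1)+O(r+\ell^2)$ on $\mathcal B$. Hence (2.3) shows that $\mathcal T-\mathcal L$ has Lipschitz constant $O(r+N^{-1})$ on $\mathcal B$.

For small $r$ and large $N$, the map $I-\mathcal L^{-1}\mathcal T$ therefore sends $\mathcal B$ into itself with Lipschitz constant at most $1/2$. This gives $Z$ and the first bound in (4.2). Taking $Z'=Z^*$ bounds the error at the collocation points by $c\ell^2$. The same bound holds for $U_i=\hat u(Z_i)$, and for the mesh values by (2.6) and (3.4). Lemma 2.2 then gives $\mathcal E(s)\le c\ell^2$. By uniqueness, $Z$ depends continuously on $s$.

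By Lemma 4.1, the dynamics locally determine $X$ as a smooth function of $(U,s)$. Let $\mathcal J(U,s)$ be the resulting cost. Its second derivative in a control direction $v$ is

$$
\xi_T^{\sf T}\nabla^2C\,\xi_T+\sum_iw_i(\xi_i,v_i)^{\sf T}\nabla^2_{(x,u)}H\,(\xi_i,v_i),
$$

where the linearized state $\xi$ and its terminal value $\xi_T$ are $O(\langle v,v\rangle^{1/2})$ in the sup-norm. By (A1), this derivative is at least $(\alpha-o(1))\langle v,v\rangle$. So $\mathcal J$ is locally strongly convex in $U$, and locally $V(s)=\min_U\mathcal J(U,s)$ with a unique minimizer. This proves the statements about local minimizers. It also shows that $V$ is $\mathcal C^1$, with gradient equal to the $s$-gradient of the Lagrangian.

For $j\in I_k$, both $w_j$ and $S_{ij}$ are proportional to $h_k$. The derivative of the Lagrangian with respect to $h_k$ is thus $h_k^{-1}\sum_{j\in I_k}w_j\mathcal H(Z_j)$, which gives (4.3). ∎

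Formula (4.3) is the familiar jump of the averaged Hamiltonian across a mesh point; compare [6].

## 5. A lower bound for the error

Since $\mathcal E$ involves only $N+1$ points per interval, a lower bound for best polynomial approximation does not suffice. We must use the fact that collocation also controls the derivative. The proof is a rescaling argument in the manner of Beurling's weak limits in sampling theory.

**Lemma 5.1.** *Given $c_0,\bar c>0$, there is a $c>0$ with the following property for large $N$. Suppose that $1-|\zeta|\ge c_0N^{-2}$ and that $p\in\mathcal P_N$ satisfies*

$$
\begin{aligned}
|p(\tau_j)-(\tau_j-\zeta)_+^2|&\le\eta+\bar c\,|\tau_j-\zeta|^3,&&0\le j\le N,\\
|p'(\tau_j)-2(\tau_j-\zeta)_+|&\le\eta+\bar c\,|\tau_j-\zeta|^2,&&0<j<N,
\end{aligned}
$$

*for some $\eta\ge 0$. Then $\eta\ge c\,d(\zeta)^2$.*

*Proof.* Otherwise there is a sequence of such data with $N\to\infty$ and $\eta/d^2\to0$. Replacing $p(\tau)$ by $(\tau+\zeta)^2-p(-\tau)$ and reflecting the points if necessary, we may assume that $\zeta=\cos\varphi\ge0$. Thus $c/N\le\varphi\le\pi/2$. Define

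$$
T(v)=d^{-2}p(\cos(\varphi+v/N)),\qquad v_j=N(\vartheta_j-\varphi).
$$

The derivative of $\cos(\varphi+v/N)$ is bounded by $d(1+|v|)$. Together with (3.1), this gives, for $0<j<N$,

$$
|T(v_j)|+|T'(v_j)|\le
\begin{cases}
o(1)\,(1+|v_j|)^6&\text{if }v_j\ge0,\\
c\,(1+|v_j|)^6&\text{if }v_j<0 .
\end{cases}\tag{5.1}
$$

By (P1) and $N\varphi\ge c$, there is a $j$, possibly $j=0$, for which $-v_j$ lies between two positive constants. For this $j$, (3.1) gives $\tau_j-\zeta\asymp d$, and so $T(v_j)\ge c$.

Let $v^*$ maximize $|T(v)|/(1+|v|)^7$ subject to $\varphi+v/N\in[0,\pi]$. The maximum is at least $c$. It is also the maximum over $\mathbb R$, since folding an angle into $[0,\pi]$ preserves its cosine and does not increase its distance from $\varphi$. Hence $\Phi(v)=T(v^*+v)/T(v^*)$ satisfies $\Phi(0)=1$ and $|\Phi(v)|\le(1+|v|)^7$ on $\mathbb R$.

The functions $\Phi(v)e^{\pm{\rm i}v}(v\pm{\rm i})^{-7}$ are bounded in the upper and lower half-planes respectively. By the Phragmén–Lindelöf principle,

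$$
|\Phi(v)|\le c(1+|v|)^7e^{|\operatorname{Im}v|},\qquad v\in\mathbb C. \tag{5.2}
$$

A subsequence therefore converges locally uniformly to an entire function $\Phi_\infty$ that satisfies (5.2) and $\Phi_\infty(0)=1$.

We may assume that $v^*$ is bounded or that $|v^*|\to\infty$. In the first case, consider the interior points $v_j\ge0$. In the second, consider the interior points on the side of $v^*$ that has more of them. In both cases their number tends to infinity. By (5.1) and $|T(v^*)|\ge c(1+|v^*|)^7$, both $\Phi$ and $\Phi'$ tend to zero at those of the points $v_j-v^*$ that remain bounded.

By (P1) and a diagonal argument, $\Phi_\infty(v)$ or $\Phi_\infty(-v)$ has zeros of multiplicity at least two at distinct real points $j\pi+O(1)$, $j=1,2,\dots$. Carleman's formula [11, §3.7] and (5.2) imply that its real zeros $r$, counted with multiplicity, satisfy

$$
\sum_{1<r<\rho}\Big(\frac1r-\frac r{\rho^2}\Big)\le\frac1{2\pi}\int_1^\rho\Big(\frac1{y^2}-\frac1{\rho^2}\Big)\log|\Phi_\infty({\rm i}y)\Phi_\infty(-{\rm i}y)|\,dy+O(1)\le\frac{\log\rho}\pi+O(1)
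$$

as $\rho\to\infty$. The double zeros make the left side at least $\frac2\pi\log\rho-O(1)$, a contradiction. ∎

**Proposition 5.2.** *If $s\in\mathcal S$ and $\Delta\ge\beta\nu/2$, then $\mathcal E(s)\ge c\ell^2$.*

*Proof.* Choose $k$ with $|\delta_k|=\Delta$, and let $\theta_k$ lie in the $j$-th interval. Then $1-|\zeta_k|\ge\beta/(3N^2)$. By (2.2), some component of $z^*$ has the form

$$
y^*(t)=q(t)+b(t-\theta_k)_+^2+\rho(t),
$$

where $q$ is quadratic, $b\ne0$, $\ |\rho|\le c|t-\theta_k|^3$, and $|\dot\rho|\le c|t-\theta_k|^2$.

Let $y^N$ be the corresponding component of $(x^N,\lambda^N)$. By Lemma 2.2 and the Lipschitz continuity of $\nabla\mathcal H$, we have $|\dot y^N-\dot y^*|\le c\mathcal E$ at the interior collocation points. In the local coordinate, $p=(y^N-q)/(bh_j^2)$ therefore satisfies the hypotheses of Lemma 5.1 with $\eta=c\mathcal E/h^2$. The conclusion follows from (3.2). ∎

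## 6. Analysis of the discrete cost

**Proposition 6.1.** *For all $s\in\mathcal S$,*

$$
V(s)-V^*=\sum_{k\in\mathcal K}\frac{\kappa_k}2\,\mathcal Q[(t-\theta_k)_+^2]+O(\ell^4). \tag{6.1}
$$

*In particular, $|V(s)-V^*|\le c\ell^3$.*

*Proof.* Since $L=H-\lambda^{\sf T}f$, we have

$$
V=C(\hat X_K)+\sum_iw_i[\mathcal H(Z_i)-\Lambda_i^{\sf T}F_i].
$$

With $\bar z$ from Lemma 3.2, compare this to

$$
\bar V=C(\bar x(1))+\sum_iw_i[\mathcal H(\bar z)-\bar\lambda^{\sf T}\dot{\bar x}](t_i).
$$

Put $e_i=\dot{\bar x}(t_i)-F_i$, so that $\bar x(t_i)-X_i=(Se)_i$. By (3.4) and (4.2), $\sum_iw_i|e_i|$ and $\max_i|\bar z(t_i)-Z_i|$ are $O(\ell^2)$. Expanding $C$ and $\mathcal H$ about the discrete solution gives

$$
\bar V-V=\langle\nabla C(\hat X_K)+S^\dagger G-\Lambda,\ e\rangle-\langle\bar\lambda-\Lambda,\ e\rangle+O(\ell^4).
$$

The first term vanishes by (2.5), and the second is $O(\ell^4)$. The same expansion about $z^*$, with integrals in place of sums, gives

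$$
C(\bar x(1))+\int_0^1[\mathcal H(\bar z)-\bar\lambda^{\sf T}\dot{\bar x}]\,dt=V^*+O(\ell^4).
$$

The quadrature is exact for $\bar\lambda^{\sf T}\dot{\bar x}$. Consequently, $V-V^*=\mathcal Q[\mathcal H(\bar z)]+O(\ell^4)$.

Next, $\mathcal H(\bar z)=H^*+\nabla\mathcal H(z^*)^{\sf T}(\bar z-z^*)+O(\ell^4)$. By (2.2),

$$
\nabla\mathcal H(z^*(t))^{\sf T}q_k(t)=-\tfrac12\kappa_k(t-\theta_k)^2+O(|t-\theta_k|^3).
$$

Insert (3.3) and apply Lemma 3.1 with $r=3$ to obtain

$$
\mathcal Q[\mathcal H(\bar z)]=\sum_k\frac{\kappa_k}2\,\mathcal Q[(\mathbf 1_{\theta_k}-R_k)(t-\theta_k)^2]+O(\ell^4).
$$

The terms containing $R_k$ are integrated exactly, which proves (6.1). The last assertion follows from Lemma 3.1 and (3.2). ∎

Close to the reference mesh, the leading term is explicit. If $-\beta\nu\le\delta_k\le\frac72W_k$, then by (P2) no collocation point lies strictly between $s_k$ and $\theta_k$. Since the rule is exact for quadratics on each interval, only the segment between these two points and the collocation point at $s_k$ contribute to the error. We obtain

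$$
\mathcal Q[(t-\theta_k)_+^2]=\sigma_k\Big(W_k(\delta_k)_+^2-\frac13\delta_k^3\Big). \tag{6.2}
$$

The expression in parentheses has a strict local minimum at $\delta_k=0$. It enters $V$ with the sign of $\sigma_k\kappa_k$, and this is the source of the dichotomy in Theorem 1.1. Farther from the reference mesh, the leading term oscillates.

**Lemma 6.2.** *There is an $s\in\mathcal S$ with $V(s)\le V^*-c(h/N)^3$.*

*Proof.* On $[-1,1]$, let $\Gamma(\zeta)=\mathcal Q[(\tau-\zeta)_+^2]$, and let $I$ be a subinterval of length at least $c$. The integral of $\Gamma$ over $I$ is a difference of two terms $\frac13\mathcal Q[(\tau-\zeta)_+^3]$. By Lemma 3.1, it is $O(N^{-4})$.

The Radau points cut $I$ into at most $N$ pieces $I'$. On each of them $\Gamma$ is a cubic with leading coefficient $1/3$, so $\int_{I'}|\Gamma|\ge c|I'|^4$. Hölder's inequality gives $\int_I|\Gamma|\ge cN^{-3}$. Hence $\Gamma$ takes values above $cN^{-3}$ and below $-cN^{-3}$ on $I$.

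Fix $k\in\mathcal K$, leave the other mesh points at their reference positions, and let $s_k-\theta_k$ run through $[0,\beta h/2]$. The sum in (6.1) reduces to $\frac12\kappa_kh_k^3\Gamma(\zeta_k)$. The coordinate $\zeta_k=1-(s_k-\theta_k)/h_k$ sweeps an interval of length at least $\beta/3$. Since the remainder in (6.1) is $O((h/N)^4)$, the lemma follows. ∎

## 7. The gradient of the discrete cost and proof of the main theorem

The remainder in (6.1) is too large to locate or exclude minimizers very close to $s^*$. For that purpose we expand the gradient, with an error that shrinks with $\Delta$. In the next proposition and its preliminaries, we assume $\Delta\le\beta\nu/2$.

On the $j$-th mesh interval, let $\tilde z$ be the analytic continuation of the restriction of $z^*$ to $[s_{j-1}^*,s_j^*]$. Let $\mathcal H_j$ be the corresponding analytic branch of $\mathcal H$. Then $\dot{\tilde z}=J\nabla\mathcal H_j(\tilde z)$ and $\mathcal H_j(\tilde z)=H^*$. Adjacent arcs agree to first order at a contact point, so $\tilde z-z^*$ and the jumps of $\tilde z$ are $O(\Delta^2)$.

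Choose $\gamma>0$ so that every arc of $z^*$ is analytic, with bounded second derivative, within complex distance $3\gamma$ of its domain. The Bernstein ellipse with parameter $1+\gamma/h$ around a mesh interval lies in this region. Apply Bernstein's theorem [5] to $\ddot{\tilde z}$ and integrate twice. On each interval we obtain a polynomial $p$ of degree at most $N-1$ with

$$
|\tilde z-p|+|\dot{\tilde z}-\dot p|+|\ddot{\tilde z}-\ddot p|\le\varepsilon_0:=c(1+\gamma/h)^{3-N}. \tag{7.1}
$$

If $z^*$ is piecewise polynomial, we take $\varepsilon_0=0$. The number $\varepsilon$ of Theorem 1.1 satisfies

$$
\varepsilon_0=o(\varepsilon^2),\qquad\varepsilon=o(\nu). \tag{7.2}
$$

**Proposition 7.1.** *Let $\Delta\le\beta\nu/2$ and $\eta=\nu\Delta+\varepsilon_0$. Then $\mathcal E(s)\le c\eta$, and for each $k\in\mathcal K$,*

$$
\frac{\partial V}{\partial\delta_k}=\sigma_k\kappa_k\Big[W_k\big(\delta_k+O(\eta)\big)_+-\frac12\delta_k^2\Big]+O(N^{-2}\Delta^2+\varepsilon_0). \tag{7.3}
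$$

*Proof.* Call a collocation point *exceptional* if it lies at a free mesh point. By (P2), every other point $t_i$ is at least $\beta\nu/2$ away from the contact points, and it satisfies $\tilde z(t_i)=z^*(t_i)$.

Put $\tilde Z_i=\tilde z(t_i)$. The difference $J\nabla\mathcal H(\tilde Z_i)-\dot{\tilde z}(t_i)$ vanishes at the nonexceptional points. At the exceptional points it is $O(\Delta)$, and their weights are $O(\nu)$. By (2.3), (2.4), and (7.1),

$$
\|\mathcal T(\tilde Z)\|_\infty\le c(\nu\Delta+\Delta^2+\varepsilon_0)\le c\eta .
$$

Hence $e_i:=Z_i-\tilde Z_i=O(\eta)$ by (4.2). By (2.6), the mesh values are also within $O(\eta)$ of both one-sided values of $\tilde z$. This gives $\mathcal E(s)\le c\eta$. Since $\eta=o(\nu)$, the function $D=\mathcal H-\mathcal H_j$ vanishes near $Z_i$ for every nonexceptional $i\in I_j$.

Let $j=k$ or $j=k+1$, and write $\chi=\chi_k$ and $y=\nabla\mathcal H_j(\tilde z)=J^{-1}\dot{\tilde z}$. Apply (2.7) with $v=\chi J^{-1}\dot p$, and subtract the exact quadrature identity for $(v^{\sf T}p)'$. Because $\sum_{I_j}w_i(1+|\dot\chi|)\le2$, replacing $p$ by $\tilde z$ throughout costs $O(\varepsilon_0)$. With $\dot e_i=\dot Z_i-\dot{\tilde z}(t_i)$, the result is

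$$
\sum_{i\in I_j}w_i\big[\dot\chi\,y^{\sf T}e_i+\chi\,(\dot y^{\sf T}e_i+y^{\sf T}\dot e_i)\big]=\Big[\chi\,y^{\sf T}(\hat Z-\tilde z)\Big]_{s_{j-1}}^{s_j}+O(\varepsilon_0), \tag{7.4}
$$

where the functions in the sum are evaluated at $t_i$.

Let $M=\nabla^2\mathcal H_j(\tilde z)$. Then $\dot y=MJy$ and $\dot e_i=JMe_i+J\nabla D(Z_i)+O(\eta^2)$. The terms containing $M$ cancel because $J$ is skew-symmetric, which leaves

$$
\dot y^{\sf T}e_i+y^{\sf T}\dot e_i=-\dot{\tilde z}^{\sf T}\nabla D(Z_i)+O(\eta^2).
$$

Taylor's formula for $\mathcal H_j$ gives

$$
y^{\sf T}e_i=\mathcal H(Z_i)-D(Z_i)-H^*+O(\eta^2),\qquad y^{\sf T}(\hat Z_k-\tilde z)\big|_{s_k}=\mathcal H_j(\hat Z_k)-H^*+O(\eta^2).
$$

Insert these relations in (7.4), and add the identities for $j=k$ and $j=k+1$. The constant $H^*$ drops out, and $\mathcal H_k-\mathcal H_{k+1}=-\frac12\kappa_k\psi^2$ by (2.1). From (4.3) we obtain

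$$
\frac{\partial V}{\partial s_k}=-\frac{\kappa_k}2\psi(\hat Z_k)^2+\sum_{i\in I_k\cup I_{k+1}}w_i\big[\chi\,\dot{\tilde z}^{\sf T}\nabla D(Z_i)+\dot\chi\,D(Z_i)\big]+O(\eta^2+\varepsilon_0).
$$

Only exceptional points contribute to the sum. At these points $w_i\dot\chi=O(N^{-2})$ and $D(Z_i)=O(\Delta^2+\eta^2)$. The only one with $\chi\ne0$ is the point at $s_k$. There, for either orientation, (2.1) gives $\nabla D=\kappa_k(\sigma_k\psi)_+\nabla\psi$.

Both $\sigma_k\psi(Z_i)$ and $\sigma_k\psi(\hat Z_k)$ equal $\delta_k+O(\eta)$, and $\dot{\tilde z}^{\sf T}\nabla\psi(Z_i)=1+O(\Delta+\eta)$. Since $\Delta^2\le\eta$ and $\Delta\eta+\eta^2\le c(N^{-2}\Delta^2+\varepsilon_0)$, multiplication by $\sigma_k$ yields (7.3). ∎

**Proof of Theorem 1.1.** Suppose first that

$$
\varepsilon/3\le\Delta\le\beta\nu/2\quad\text{and}\quad|\delta_k|=\Delta. \tag{7.5}
$$

By (7.2), $\eta=o(\Delta)$, and the last term of (7.3) is $o(\Delta^2)$. If $\delta_k=-\Delta$, the bracket in (7.3) equals $-\Delta^2/2$. If $\delta_k=\Delta$, it is at least $\Delta^2$, because $W_k\ge\beta\nu\ge2\Delta$. Hence, under (7.5),

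$$
\sigma_k\kappa_k\,\delta_k\,\frac{\partial V}{\partial\delta_k}>0. \tag{7.6}
$$

*Part (a), lower bound.* Let $s$ be a local minimizer of radius $\varepsilon$. By (7.6), $V$ has no stationary point with $\varepsilon/3\le\Delta\le\beta\nu/2$.

Suppose that $\Delta<\varepsilon/3$. Choose a mismatched $\theta_k$, and increase $\delta_k$ to $2\varepsilon/3$, a displacement of less than $\varepsilon$. Along this path $\eta=o(\varepsilon)$. The term containing $W_k$ in the bracket of (7.3) is nonnegative, and it is at least $W_k\varepsilon/4$ once $\delta_k\ge\varepsilon/3$. The other terms are $O(\varepsilon^2)$. So $V$ changes by at most

$$
-|\kappa_k|W_k\varepsilon^2/12+O(\varepsilon^3),
$$

which is negative by (7.2). This is a contradiction.

Therefore $\Delta>\beta\nu/2$, and Proposition 5.2 gives $\mathcal E(s)\ge c\nu^2$, which is (1.3). If $\varepsilon_0=0$, the same argument works with $\varepsilon$ replaced by any smaller positive number, with the same $N_0$. It then covers every local minimizer.

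*Part (a), attainment.* Let $W_k^*$ be the value of $W_k$ on the reference mesh. Consider the box

$$
|\delta_k|\le\beta\nu/2\quad(\theta_k\text{ matched}),\qquad W_k^*\le\delta_k\le3W_k^*\quad(\theta_k\text{ mismatched}).
$$

On this box $W_k=W_k^*(1+O(N^{-2}))$ and $\ell\le c\nu$. By (6.1) and (6.2),

$$
V-V^*=\sum_k\frac{\sigma_k\kappa_k}2\Big(W_k^*(\delta_k)_+^2-\frac13\delta_k^3\Big)+O(\nu^3N^{-2}).
$$

Each summand is minimized at the midpoint $\bar\delta_k$ of its range, which is $0$ or $2W_k^*$. It exceeds its minimum by at least $c|\delta_k-\bar\delta_k|^3$. A minimizer of $V$ over the box therefore has $\delta_k=\bar\delta_k+o(\nu)$ for every $k$. By (7.2) it is a local minimizer of radius $\varepsilon$, and by (4.2) its error is at most $c\nu^2$.

*Part (b).* Minimize $V$ over the box $\Delta\le\beta\nu/2$. If the minimizer had $\Delta\ge\varepsilon/3$, then by (7.6) we could decrease $V$ by moving a coordinate with $|\delta_k|=\Delta$ toward zero. So $\Delta<\varepsilon/3$, and the minimizer is a local minimizer of radius $\varepsilon$. Proposition 7.1 gives $\mathcal E(s)\le c(\nu\varepsilon+\varepsilon_0)\le\varepsilon$.

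*Part (c).* For a global minimizer, Lemma 6.2 and Proposition 6.1 give

$$
c(h/N)^3\le V^*-V(s)\le c\ell^3.
$$

Since also $\ell\le2h/N$, we have $\ell\asymp h/N$, and hence $\Delta\asymp h$. Propositions 4.3 and 5.2 give $\mathcal E(s)\asymp\ell^2\asymp h^2N^{-2}$. ∎

## 8. Illustrations

### 8.1. Example 1

For $b=\pm1$, consider

$$
\text{minimize}\ \int_0^1\big(\tfrac12u^2+bx\big)\,dt-\tfrac b2x(1)\quad\text{subject to}\quad\dot x=u,\quad u\ge0,\quad x(0)=0 .
$$

The optimal control is $u^*(t)=\big(b(t-\frac12)\big)_+$, and $V^*=-1/48$. The point $t=\frac12$ is an exit point for $b=1$ and an entry point for $b=-1$.

Use two intervals with flipped rules, joined at $s_1=\frac12+\delta$. For $N\ge2$ the discrete cost equals $\sum_iw_i\big[\frac12U_i^2-b(t_i-\frac12)U_i\big]$, so $U_i=u^*(t_i)$. In the range of (6.2), we obtain the exact formula

$$
V=-\frac1{48}-\frac b2\Big(\frac{1+2\delta}{2N^2}\,\delta_+^2-\frac{\delta^3}3\Big).
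$$

For $b=-1$, the fitted mesh $\delta=0$ is a strict local minimizer, and it reproduces the solution exactly. For $b=1$, the fitted mesh still reproduces the solution exactly, but it is a strict local *maximizer* of $V$. The first local minimizer to its right is

$$
\delta=\frac1{N^2-3}.
$$

On this mesh, (4.1) and (A.1) below show that the discrete state at an interior Radau point $\tau$ of the first interval is $\delta W_1P_N(\tau)$, where $P_N$ is the Legendre polynomial. Here we used that $P_N=P_{N-1}$ at the flipped points. The true state vanishes at these points. At the last of them, the Mehler–Heine formula [10, Thm. 8.1.1] gives the error

$$
\big(\tfrac12|J_0(j_{1,1})|+o(1)\big)N^{-4}\approx0.20\,N^{-4}.
$$

The solution is piecewise polynomial, so by Theorem 1.1(a) no local minimizer in $\mathcal S$ has an error of smaller order. The barrier concerns the sup-norm. Individual values can be more accurate, and here the terminal state has error $\delta^2/(2N^2)$.

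### 8.2. Example 2

A classical test problem of Hager and Ianculescu [8] is

$$
\text{minimize}\ \frac12\int_0^1(x^2+u^2)\,dt\quad\text{subject to}\quad\dot x=u,\quad u\le1,\quad x(0)=\frac{1+3e}{2(1-e)} .
$$

The optimal control equals 1 on $[0,\frac12]$, and it equals $(e^t-e^{2-t})/(\sqrt e\,(1-e))$ on $[\frac12,1]$. The hypotheses of Theorem 1.1 hold, with a single exit point.

With flipped rules, the best local minimizer of radius $\varepsilon$ has error of exact order $h^2N^{-4}$. With standard rules, there is one with exponentially small error. The two orientations share the same theory on a fixed mesh, but they behave differently as soon as one mesh point is free.

## 9. Conclusions

Under analyticity, (A1), and (A2), and for large $N$, we have determined the accuracy of Radau collocation with one free mesh point per contact point. A contact point attracts the mesh point when the collocation point there belongs to the interval on the inactive side. If this holds at every contact point, there is an exponentially accurate local minimizer. If it fails at one of them, the best order among local minimizers of radius $\varepsilon$ is $h^2N^{-4}$. Global minimization over the mesh gives $h^2N^{-2}$, the order of a mesh that misses a contact point by a fixed fraction of $h$.

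Unless the solution is piecewise polynomial, the theorem does not exclude more accurate local minimizers whose radius is below the exponentially small number $\varepsilon$. It also does not assert that an optimizer reaches the minimizer of part (b) from a crude initial mesh. State constraints, and formulations that prescribe the active set on each interval, are not covered.

## Appendix: Proof of (P3)

By (4.1), it suffices to show that $|\Pi g|\le3$ on $[-1,1]$ when $g=1-\mathbf 1_\zeta$. Uniform boundedness of such Legendre partial sums is classical; we include a short proof.

Fix $\tau\in(-1,1)$, and let

$$
\bar g(y)=\frac1\pi\int_0^\pi g\Big(\tau y+\sqrt{(1-\tau^2)(1-y^2)}\,\cos\varphi\Big)\,d\varphi .
$$

The Funk–Hecke formula on the sphere gives $\int_{-1}^1\bar gP_j=P_j(\tau)\int_{-1}^1gP_j$ for each Legendre polynomial $P_j$. Since $\sum_{j<N}(2j+1)P_j=(P_N+P_{N-1})'$, it follows that

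$$
(\Pi g)(\tau)=\frac12\int_{-1}^1\bar g(y)\,(P_N+P_{N-1})'(y)\,dy. \tag{A.1}
$$

The function $\bar g$ takes values in $[0,1]$, and it is a nondecreasing function of $(\zeta-\tau y)/\sqrt{1-y^2}$. The derivative of this quotient has the sign of $\zeta y-\tau$, which changes at most once. So $\bar g$ has total variation at most 2.

The polynomial $\frac12(P_N+P_{N-1})$ is bounded by 1 in absolute value and vanishes at $-1$. Integrating by parts in (A.1) gives $|\Pi g(\tau)|\le3$. By continuity, (A.1) and this bound extend to $\tau=\pm1$. ∎
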